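# THE EXACT ORDER OF THE ADVERSARIAL RADEMACHER COMPLEXITY OF DEEP NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarially trained networks generalize poorly, and adversarial Rademacher complexity is a basic tool for studying this problem. For networks of depth $d$ and width $h$ with bounded Frobenius norms, Xiao, Fan, Sun and Luo proved an upper bound of order $h\sqrt{d\log d}/\sqrt m$ and a lower bound of order $1/\sqrt m$, where $m$ is the sample size. We close this gap up to a constant. For every depth, every Lipschitz activation and every $\ell_p$ attack with $p\ge2$, we prove the upper bound $\min\{\sqrt{h/m},\,m^{-1/4}\}$. It contains neither the depth nor a logarithm. ReLU networks attain it for all $h$, $m$ and $d\ge 2$ when the attack radius is a fixed small fraction of the data radius. The bound $\sqrt{h/m}$ also holds for each $p<2$. More generally, under Schatten-$s$ constraints with $1<s<\infty$ and $p\ge2$, the exact order is $\min\{h,\sqrt m\}^{1-1/s}/\sqrt m$.

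## 1 INTRODUCTION

Small input perturbations can change the predictions of deep neural networks (Szegedy et al. (2013)). Adversarial training removes this weakness on the training set, but much of it returns on test data (Madry et al. (2017)). We ask how large a capacity the adversary can create in a norm-bounded network.

Without an adversary, the width plays no role. Consider ReLU networks whose $l$-th weight matrix has Frobenius norm at most $M_l$, on data of norm at most $B$. Their Rademacher complexity is $\mathcal O(B\sqrt d\prod_l M_l/\sqrt m)$ (Golowich et al. (2018)).

Khim & Loh (2018) and Yin et al. (2019) introduced the adversarial version of this quantity. For deep networks under an attack of radius $\epsilon$, Theorem 1 of Xiao et al. (2022) gives
$$\mathcal O\Big(\frac{(B+\epsilon)\,h\sqrt{d\log d}\,\prod_l M_l}{\sqrt m}\Big).$$
Their lower bound lacks the factor $h\sqrt{d\log d}$. They left this gap open and suggested that the entire factor might be removable.

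An exact answer faces three obstacles. Covering the weight matrices pays for every layer. Sampling neurons uniformly well over an attack ball usually costs logarithms. Finally, a matching lower bound must store a constant number of label bits per weight, and every bit must survive the attack.

In this paper we show that the depth can be removed but the width cannot. For $\ell_2$ attacks with a fixed small ratio $\epsilon/B$, the worst-case complexity of ReLU networks is
$$\Theta\Big((B+\epsilon)\prod_{l=1}^d M_l\cdot\min\Big\{\sqrt{\frac hm},\ \frac1{m^{1/4}}\Big\}\Big).$$
We make three contributions.

1. We replace $h\sqrt{d\log d}$ by $\sqrt h$ under the hypotheses of Xiao et al. (2022). For $p\ge2$, the bound stops growing at $h=\sqrt m$.
2. We extend the bound to every Schatten norm with $1<s<\infty$. For $s>2$, the product of these norms can be exponentially smaller in $d$ than the product of Frobenius norms.
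3. We prove lower bounds that match, up to a constant, in width, depth and sample size simultaneously.

## 2 PRELIMINARIES

### 2.1 ROBUST GENERALIZATION GAP AND ADVERSARIAL RADEMACHER COMPLEXITY

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|W\|$ for the spectral norm. A *contraction* is a matrix with $\|W\|\le1$. If $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ are the singular values, the Schatten norm is $\|W\|_{S_s}=(\sum_j\sigma_j(W)^s)^{1/s}$. The case $s=2$ is the Frobenius norm.

**Hypothesis Class.** Let $\rho$ be an element-wise $L_\rho$-Lipschitz activation with $\rho(0)=0$, and let
$$\mathcal F_s=\{x\mapsto W_d\,\rho(W_{d-1}\cdots\rho(W_1x)\cdots):\ W_l\in\mathbb R^{h_l\times h_{l-1}},\ \|W_l\|_{S_s}\le M_l\}.$$
Here $h_0=q$ is the input dimension and $h_d=1$. As in Xiao et al. (2022), the width is $h=\max\{h_0,\dots,h_d\}$. The sample $S=\{(x_i,y_i)\}_{i=1}^m$ satisfies $\|x_i\|_p\le B$ and $y_i=\pm1$. Put
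$$\kappa=\max\{1,q^{1/2-1/p}\},\qquad \Lambda=\kappa\,(B+\epsilon)\,L_\rho^{d-1}\prod_{l=1}^dM_l .$$

**Adversarial Rademacher Complexity.** Let $\tilde f(x,y)=\inf_{\|x'-x\|_p\le\epsilon}yf(x')$ and $\tilde{\mathcal F}_s=\{\tilde f:f\in\mathcal F_s\}$. With independent uniform signs $\xi_i$, define
$$\mathcal R_S(\tilde{\mathcal F}_s)=\mathbb E_\xi\sup_{f\in\mathcal F_s}\frac1m\sum_{i=1}^m\xi_i\tilde f(x_i,y_i).$$
Suppose the loss is $\phi(yf(x))$, where $\phi$ is non-increasing, $L_\phi$-Lipschitz and $[0,1]$-valued. Then, with probability at least $1-\eta$, every $f\in\mathcal F_s$ has robust generalization gap at most $2L_\phi\mathcal R_S(\tilde{\mathcal F}_s)+3\sqrt{\log(2/\eta)/(2m)}$ (Yin et al. (2019)).

### 2.2 RADEMACHER COMPLEXITY AND COVERING NUMBER

The *entropy* $H(\mathcal V,\delta)$ is the logarithm of the least number of balls of radius $\delta$ that cover $\mathcal V$.

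**Proposition 1** (Dudley's integral; see Bartlett et al. (2017)). *Let $\mathcal G$ consist of $[-1,1]$-valued functions, with the empirical $L_2$ metric of $S$. There is an absolute constant $C$ such that, for all $\alpha\in[0,1]$,*
$$\mathcal R_S(\mathcal G)\le C\Big(\alpha+\frac1{\sqrt m}\int_\alpha^1\sqrt{H(\mathcal G,\delta)}\,d\delta\Big).$$

## 3 RELATED WORK

**Adversarial Rademacher Complexity.** Yin et al. (2019) showed that the factor $\kappa$ is necessary for $\ell_\infty$ attacks. Awasthi et al. (2020) treated two-layer networks. Xiao et al. (2022) treated deep networks by covering the weights, and their 2026 journal version has the same order of bound. Mustafa et al. (2022) enlarge the sample by a net of the attack ball. A square root of the dimension already appears in their approach, together with logarithms and a dependence on depth. Xiao et al. (2024) obtain a logarithmic dependence on width under entrywise $\ell_1$ constraints.

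**Standard Rademacher Complexity.** Our upper bound builds on several ideas from the non-adversarial setting.

- Golowich et al. (2018) remove the depth by treating the later layers as a single Lipschitz function. Magen & Shamir (2023) combine this with truncation of singular values.
- Daniely & Granot (2019) turn short random descriptions into covers by taking medians.
- Neuron sampling goes back to Maurey's method. Shamir (2026) combines importance sampling, discretized rescaled activations, and projection onto the principal directions of the sample. We use all three devices.

Ledent et al. (2025) prove standard bounds for Schatten indices at most 2, with explicit width and depth factors.

**Geometry and Codes.** Our elementary estimate (2) is a form of the Schatten entropy bounds of Hinrichs et al. (2017). Iterating covers by balls according to singular values is a method of Douady & Oesterlé (1980). Our lower bound uses expander codes (Sipser & Spielman (1996)), nested as in the relaxed locally correctable codes of Kumar & Mon (2024) and Cohen & Yankovitz (2024). The perturbation plays the role of a proof of proximity (Ben-Sasson et al. (2006)).

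## 4 THE EXACT ORDER OF ADVERSARIAL RADEMACHER COMPLEXITY

We begin with the class studied by Xiao et al. (2022).

**Theorem 1** (Frobenius Norm Bound). *For every $p\in[1,\infty]$, every depth and every sample,*
$$\mathcal R_S(\tilde{\mathcal F}_2)\le C_p\,\Lambda\sqrt{h/m},$$
*where $C_p$ depends only on $p$. If $p\ge2$, then for an absolute constant $C$,*
$$\mathcal R_S(\tilde{\mathcal F}_2)\le C\,\Lambda\,\min\{\sqrt{h/m},\ m^{-1/4}\}.$$

We outline the argument for $p\ge2$ and $\Lambda=1$. Appendix A contains all proofs.

**Step 1: Blocks.** We cut the network in the middle of each singular value decomposition. It becomes a composition of 1-Lipschitz maps of one fixed ellipsoid, which we call blocks.

**Step 2: Covering One Block.** We split a block along dyadic groups of singular values. Each piece is recovered, at all inputs at once, by a median of means of randomly rounded neurons. This gives entropy $\mathcal O(\delta^{-4})$ in the supremum norm.

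**Step 3: Removing the Depth.** After a constant number of layers, the possible inputs to a layer have a small cover. We use it to lower the ranks of the next $\mathcal O(\log(1/\delta))$ matrices, so that together they cost no more than one block. Beyond these layers, the image is covered by $\mathcal O(\delta^{-4/3})$ balls, and the rest of the network is described by its values at the centers.

**Step 4: Integration.** The image of the attack ball under the first layer has a support function that is itself approximated by a block. The total entropy is therefore $\mathcal O(\min\{\delta^{-4},h^{3/2}/\delta\}+\delta^{-3/2})$. One scale dominates Dudley's integral, so no logarithm appears.

The same steps apply to other Schatten norms.

**Theorem 2** (Schatten Norm Bound). *Let $1<s<\infty$. There is a constant $C_s$, depending only on $s$, such that for $2\le p\le\infty$,*
$$\mathcal R_S(\tilde{\mathcal F}_s)\le C_s\,\Lambda\,\frac{\min\{h,\sqrt m\}^{1-1/s}}{\sqrt m}.$$
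*For $1\le p<2$, and indeed for arbitrary nonempty sets of perturbed inputs contained in $\kappa(B+\epsilon)\mathbb B$,*
$$\mathcal R_S(\tilde{\mathcal F}_s)\le C_s\,\Lambda\,\frac{h^{1-1/s}+\sqrt q\log(2q)}{\sqrt m}.$$

**Theorem 3** (Lower Bound). *There is an absolute constant $c_0>0$ with the following property. Let $\rho$ be the ReLU, $d\ge2$, $1<s<\infty$, $2\le p\le\infty$ and $0<\epsilon\le c_0B$. For all widths and all $m$, some sample satisfies*
$$\mathcal R_S(\tilde{\mathcal F}_s)\ge c_s\,\kappa\,\epsilon\prod_{l=1}^dM_l\cdot\frac{\min\{q,h_1,\sqrt m\}^{1-1/s}}{\sqrt m},$$
*where $c_s>0$ depends only on $s$.*

When $q=h_1=h$ and the ratio $\epsilon/B\le c_0$ is fixed, Theorem 3 matches Theorems 1 and 2 up to a constant.

The proof stores $k^2$ labels in a layer of width $\mathcal O(k)$. The adversary can bring the output to zero only by writing down a valid proof that the queried label is 0. The network checks this proof with a Schatten norm of only $\mathcal O(k^{1/s})$.

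## 5 MARGIN BOUNDS FOR MULTI-CLASS CLASSIFICATION

### 5.1 SETTING AND BOUND

Now let $h_d=K\ge2$. The margin of $v\in\mathbb R^K$ at the label $y$ is $\operatorname{mar}(v,y)=v_y-\max_{y'\ne y}v_{y'}$. Let $\phi_\gamma(t)=\min\{1,(1-t/\gamma)_+\}$ be the ramp loss. The class $\tilde\ell_{\mathcal F_s}$ consists of the functions $\sup_{\|x'-x\|_p\le\epsilon}\phi_\gamma(\operatorname{mar}(f(x'),y))$ with $f\in\mathcal F_s$.

**Theorem 4.** *For $1<s<\infty$ and $2\le p\le\infty$,*
$$\mathcal R_S(\tilde\ell_{\mathcal F_s})\le\frac{C_s\Lambda}{\gamma\sqrt m}\Big(h^{1-1/s}+\sqrt K\log(2K)\Big).$$

For $s=2$, the corresponding factor in Theorem 4 of Xiao et al. (2022) is $Kh\sqrt{d\log d}$.

### 5.2 COMPARISON OF THE BOUNDS

**Algorithm-Independent Factors.** The table gives the worst-case factor multiplying $\Lambda/\sqrt m$ on the Frobenius class under $\ell_2$ attacks.

| Result | Factor |
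|---|---|
| Awasthi et al. (2020), $d=2$ | $\mathcal O(\sqrt{hq\log m})$ |
| Xiao et al. (2022) | $\mathcal O(h\sqrt{d\log d})$ and $\Omega(1)$ |
| Xiao et al. (2024), bounding the entrywise $\ell_1$ norm by $h$ times the Frobenius norm | $\tilde{\mathcal O}(hd^{3/2})$ |
| Theorems 1 and 3, ReLU, fixed small $\epsilon/B$ | $\Theta(\min\{\sqrt h,m^{1/4}\})$ |

**Algorithm-Dependent Factors.** Suppose each of $W_1,\dots,W_{d-1}$ has $r$ equal nonzero singular values. Passing from $s=2$ to $s>2$ divides the product of norms by $r^{(d-1)(1/2-1/s)}$. It multiplies the width factor by at most $h^{1/2-1/s}$.

Bounds based on the product of spectral norms, such as that of Xiao et al. (2024), can still be smaller for a particular network. Our optimality statement concerns the classes $\mathcal F_s$.

## 6 CONCLUSION

We have determined, up to a constant, how the adversarial Rademacher complexity of Frobenius- and Schatten-bounded networks depends on width, depth and sample size. The depth enters only through the product of norms. The width costs a factor $h^{1-1/s}$ until one layer has about as many weights as there are samples, and it costs nothing further after that.

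## A PROOFS OF THE THEOREMS

In A.1–A.5, $C$ and $c$ are positive constants depending only on $s$, unless stated otherwise, and $0<\delta\le1$. We often bound entropy by partitioning a set into cells of diameter $C\delta$. Our final bounds are built from powers of $\delta$, so replacing $\delta$ by $\delta/C$ changes only the constants. We also use the volume bound: the unit ball of an $N$-dimensional normed space has entropy at most $N\log(1+2/\delta)$.

### A.1 NORMALIZATION AND BLOCKS

Every perturbed input has Euclidean norm at most $R=\kappa(B+\epsilon)$. Put $t_l=RL_\rho^{l-1}M_1\cdots M_l$ and $\rho_l(u)=\rho(t_lu)/(L_\rho t_l)$. Replace $x$ by $x/R$, replace $W_l$ by $W_l/M_l$, and use $\rho_l$ as the $l$-th activation. This divides the output by $\Lambda$. We may therefore assume that:

- all perturbed inputs lie in $\mathbb B$;
- each $\rho_l$ is a fixed 1-Lipschitz function vanishing at 0;
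- $\|W_l\|_{S_s}\le1$, and hence $\sigma_j(W_l)\le j^{-1/s}$.

Split $\{1,\dots,h\}$ into the groups $I_b=\{j\le h:2^b\le j<2^{b+1}\}$, and let $\lambda_b=2^{-b/s}$. Let $D$ be the diagonal matrix equal to $\lambda_b$ on $I_b$, and let $\mathcal E=D\mathbb B\subset\mathbb B$. Write $z_b$ for the projection of $z$ onto the coordinates in $I_b$. Then $|z_b|\le\lambda_b$ for $z\in\mathcal E$.

The singular value decomposition gives $W_l=U_lA_l$ with $A_l=DV_l^\top$. Here $U_l$ and $V_l$ are contractions with $h$ columns. If $\operatorname{rank}W_l\le k$, where $k\ge1$, their columns beyond the $k$-th vanish. For scalar output we take $U_d=e_1^\top$.

A *block* is a map
$$\Phi(z)=DV^\top\rho(Uz),\qquad z\in\mathcal E,$$
where $U,V$ are contractions and $\rho$ is 1-Lipschitz with $\rho(0)=0$. Each block is a 1-Lipschitz map of $\mathcal E$ into itself. With $\Phi_l(z)=A_{l+1}\rho_l(U_lz)$, we have
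$$f=\Psi\circ A_1,\qquad \Psi=U_d\circ\Phi_{d-1}\circ\cdots\circ\Phi_1.\tag{1}$$

**Lemma 1** (Summing dyadic pieces). *Let $\mathcal V_0,\mathcal V_1,\dots$ be finitely many subsets of a normed space, where the elements of $\mathcal V_b$ have norm at most $2\lambda_b$. Suppose $0<\nu<\alpha s$ and $H(\mathcal V_b,\tau\lambda_b)\le a2^{\alpha b}\tau^{-\nu}$ for $0<\tau\le1$. Then, for $k\ge1$,*
$$H\Big(\sum_{2^b\le k}\mathcal V_b,\delta\Big)\le Ca\,k^{\alpha-\nu/s}\delta^{-\nu},\qquad H\Big(\sum_b\mathcal V_b,\delta\Big)\le Ca\,\delta^{-\alpha s},$$
*where $C$ depends only on $s,\alpha,\nu$.*

*Proof.* The entropy of $\mathcal V_b$ is zero for $\tau\ge2$, so the hypothesis extends to all $\tau>0$ up to a factor $2^\nu$. Put $\beta=\alpha-\nu/s>0$. Cover $\mathcal V_b$ at radius $\delta_b=c\delta(2^b/k)^{\beta/(2\nu)}$, where $c$ is chosen so that $\sum_{2^b\le k}\delta_b\le\delta$. The cost is at most
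$$Ca2^{\beta b}\delta_b^{-\nu}\le Ca\delta^{-\nu}k^{\beta/2}2^{\beta b/2}.$$
Summing over $2^b\le k$ gives the first bound. The pieces with $2^b>k$ have total norm at most $Ck^{-1/s}$. Taking $k=(C/\delta)^s$ gives the second bound. □

As a first application, let $V$ range over the $n\times h$ contractions supported on the first $k$ columns. The columns of $VD$ in $I_b$ have spectral-norm entropy at most $2n2^b/\tau$ at radius $\tau\lambda_b$. Lemma 1 with $\alpha=\nu=1$ gives
$$H(\{VD\},\delta)\le Cn\min\{\delta^{-s},\ k^{1-1/s}\delta^{-1}\}.\tag{2}$$
When $n=k$, splitting the integral at $k^{-1/s}$ yields
$$\int_0^1\sqrt{H(\{VD\},\delta)}\,d\delta\le C\big(k^{1-1/s}+\sqrt k\log(2k)\big).\tag{3}$$

### A.2 COVERING ONE BLOCK

Since $s>1$, we can fix $\mu,\nu$ with $\max\{2,s\}<\mu<\nu<2s$. Put $\beta=2-\nu/s>0$.

Let $\mathcal B$ be the set of all blocks, with any number of neurons and any admissible activation. Let $\mathcal B_k$ consist of those for which $U$ and $V$ are supported on the first $k$ columns.

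**Lemma 2.** *In the supremum norm on $\mathcal E$,*
$$H(\mathcal B_k,\delta)\le Ck^\beta\delta^{-\nu},\qquad H(\mathcal B,\delta)\le C\delta^{-2s}.$$

*Proof.* Associate with a block the function $F(y,z)=\langle Vy,\rho(Uz)\rangle$ on $\mathcal E\times\mathcal E$. This preserves supremum distances, because $\sup_{y\in\mathcal E}\langle y,v\rangle=|Dv|$. The function $F$ is 1-Lipschitz in each argument. Write $F=\sum_bF_b$, where
$$F_b(y,z)=F(y_{\le b},z_{\le b})-F(y_{<b},z_{<b}).$$
Then $|F_b|\le2\lambda_b$. For blocks in $\mathcal B_k$, we have $F_b=0$ when $2^b>k$. By Lemma 1 with $\alpha=2$, it suffices to prove
$$H(\{F_b\},C\tau\lambda_b)\le C4^b\tau^{-\nu}\quad\text{whenever $1/\tau$ is a positive integer.}\tag{4}$$

Fix $b$ and $\tau$, and put $n=2^b$ and $\lambda=\lambda_b$. Discard the coordinates beyond $I_b$. The remaining dimension lies between $n$ and $2n$, and now $\lambda\mathbb B\subset\mathcal E$. Since $\lambda_j/\lambda\le2^{b-j}$,
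$$\sum_{j\le b}2^j\log\frac{3\lambda_j}{\tau\lambda}\le Cn\log(3/\tau).\tag{5}$$
By comparison of volumes and (5), $\mathcal E$ has a $\tau\lambda$-net $Z\subset\mathcal E$ with $\log|Z|\le Cn\log(3/\tau)$.

**Step 1: A random neuron.** Let $u^i,v^i$ be the rows of $U,V$. Put $\omega_j=\frac14[(j+1)^{-2}+(b-j+1)^{-2}]$, so that $\sum_{j\le b}\omega_j<1$. Both $\sum_i|u^i_j|^2$ and $\sum_i|v^i_j|^2$ are at most $2^j$. Hence there is a positive probability vector $\pi$ with
$$\pi_i\ge\sum_{j\le b}\omega_j2^{-j-1}\big(|u^i_j|^2+|v^i_j|^2\big).$$
Draw $i$ from $\pi$ and set
$$u=u^i/\sqrt{\pi_i},\qquad v=v^i/\sqrt{\pi_i},\qquad\varphi(t)=\rho(\sqrt{\pi_i}\,t)/\sqrt{\pi_i}.$$
Then $\varphi$ is 1-Lipschitz, $\varphi(0)=0$, and $F(y,z)=\mathbb E\,\langle v,y\rangle\varphi(\langle u,z\rangle)$.

The following estimates for $u$ hold equally for $v$. By construction,
$$\mathbb E\langle u,z\rangle^2\le|z|^2,\qquad |u_j|\le C2^{j/2}\min\{j+1,\ b-j+1\}.$$
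Consequently $|u|\le C\sqrt n$. Also $|\langle u,z\rangle|\le\sum_j\lambda2^{b-j}|u_j|\le Cn\lambda$ for $z\in\mathcal E$.

Define $r>2$ by $1/r=1/2-1/\mu$. The variable $\langle u,z_j\rangle$ has $L_2$ norm at most $\lambda_j$ and $L_\infty$ norm at most $C\lambda_j2^{j/2}(j+1)$. Interpolating between these norms and using $\mu>s$, we obtain
$$\|\langle u,z\rangle\|_{L_r}\le C\sum_j2^{-j/s}\big(2^{j/2}(j+1)\big)^{2/\mu}\le C.$$

**Step 2: Rounding the weights.** Given $i$, round each coordinate of $u$ and $v$ in $I_j$ to a neighboring multiple of $\tau\lambda/\lambda_j$, independently and without bias. Call the results $\hat u$ and $\hat v$.

For $z\in\mathcal E$, the error $\langle\hat u-u,z\rangle$ is conditionally a sum of independent centered variables. The squares of their ranges sum to at most $\tau^2\lambda^2$. Its conditional $L_2$ norm is therefore at most $\tau\lambda$, its $L_r$ norm is at most $C\tau\lambda$ by Hoeffding's inequality, and its absolute value is at most $\lambda\sqrt{2n}$. Thus, for $\hat u$ and likewise for $\hat v$,
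$$\|\langle\hat u,z_b\rangle\|_{L_2}\le2\lambda,\qquad\|\langle\hat u,z\rangle\|_{L_r}\le C,\qquad|\langle\hat u,z\rangle|\le Cn\lambda.\tag{6}$$

The lattice cells of the possible values of $\hat u$ have sides at most 1. They lie in a ball of radius $C\sqrt n$, whose volume is at most $C^n$. By (5), the pair $(\hat u,\hat v)$ belongs to a fixed set of size $\exp(Cn\log(3/\tau))$.

**Step 3: Rounding the activation.** Let $t_a=a\tau\lambda$ for $a\in\mathbb Z$. Given $i$, and independently of Step 2, draw a uniform residue modulo $1/\tau$. Also draw independent signs $\zeta_a$ with means $(\varphi(t_a)-\varphi(t_{a-1}))/(\tau\lambda)$.

Let $\hat\varphi$ be the right-continuous step function with $\hat\varphi(0)=0$ that jumps by $\lambda\zeta_a$ at each $t_a$ with $a$ in the chosen residue class. For $t\in[t_a,t_{a+1})$, the conditional mean of $\hat\varphi(t)$ is $\varphi(t_a)$. The jumps are $\lambda$ apart. Hence
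$$|\mathbb E[\hat\varphi(t)\mid i]-\varphi(t)|\le\tau\lambda,\qquad|\hat\varphi(t)-\hat\varphi(t')|\le|t-t'|+\lambda.$$
By (6), only the restriction of $\hat\varphi$ to $[-Cn\lambda,Cn\lambda]$ matters, and it has at most $2^{Cn}/\tau$ possibilities. So the triple $(\hat u,\hat v,\hat\varphi)$ lies in a dictionary of size $\exp(Cn\log(3/\tau))$. This dictionary does not depend on the block.

**Step 4: Median of means.** For $y,z\in\mathcal E$, let
$$X(y,z)=\langle\hat v,y\rangle\hat\varphi(\langle\hat u,z\rangle)-\langle\hat v,y_{<b}\rangle\hat\varphi(\langle\hat u,z_{<b}\rangle).$$
Steps 2 and 3, conditional independence and $\mathbb E|\langle v,y\rangle|\le1$ give $|\mathbb EX-F_b|\le4\tau\lambda$. Moreover,
$$|X|\le|\langle\hat v,y_b\rangle|\big(|\langle\hat u,z\rangle|+\lambda\big)+|\langle\hat v,y_{<b}\rangle|\big(|\langle\hat u,z_b\rangle|+\lambda\big).$$
By (6) and Hölder's inequality, $\|X\|_{L_w}\le C\lambda$, where $1/w=1/2+1/r=1-1/\mu$.

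For independent centered variables and $1\le w\le2$, we have $\mathbb E|\sum Y_i|^w\le2\sum\mathbb E|Y_i|^w$ (von Bahr & Esseen (1965)). The average of $n_0$ independent copies of $X$ is therefore within $C\lambda n_0^{-1/\mu}$ of $\mathbb EX$ in $L_w$. For $n_0=\lceil C\tau^{-\mu}\rceil$, its error exceeds $\tau\lambda$ with probability at most $1/4$.

The median of $n_1$ such averages has error above $\tau\lambda$ with probability at most $e^{-n_1/8}$. Choose an odd $n_1\le Cn\log(3/\tau)$ with $|Z|^2e^{-n_1/8}<1$. Then some list of $n_0n_1$ dictionary elements has a median of means within $5\tau\lambda$ of $F_b$ on all of $Z\times Z$.

Assign such a list to each $F_b$. Since $F_b$ is 2-Lipschitz in each argument, two functions with the same list differ by at most $18\tau\lambda$ everywhere. The logarithm of the number of lists is at most
$$Cn^2\tau^{-\mu}\log^2(3/\tau)\le Cn^2\tau^{-\nu}.$$
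This proves (4). □

### A.3 REMOVING THE DEPTH

Let $\mathcal P$ be the set of maps $\Psi$ in (1), with $U_1$ allowed to be any contraction. Put
$$G(\delta)=\min\{\delta^{-2s},\ h^{2-1/s}\delta^{-1}\}.$$

**Lemma 3.** *For every depth, $H(\mathcal P,\delta)\le CG(\delta)+C\delta^{-3/2}$ in the supremum norm on $\mathcal E$.*

*Proof.* The case $d=1$ is immediate. Let $L=\log(e/\delta)$. Define $Z_1=\rho_1(U_1\mathcal E)\subset\mathbb B$ and $Z_l=\rho_l(W_lZ_{l-1})$ for $2\le l<d$. Each layer maps a ball into a ball of the same radius, so a covering bound for $Z_l$ persists at all later layers.

**Step 1: The image after $\mathcal O(L)$ layers.** Consider the image of a ball of radius $r$ under $W_l$.

- If $\sigma_2(W_l)\le1/16$, the image lies within $r/16$ of a segment of length $2r$. It is covered by 16 balls of radius $r/8$.
- Otherwise $\|W_l\|\le\vartheta:=(1-16^{-s})^{1/s}$, where $15/16\le\vartheta<1$. The image lies in one ball of radius $\vartheta r$.

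Start from one ball of radius 1 and iterate. Both cases preserve the property that the cover has at most $r^{-4/3}$ balls of a common radius $r$. Stop as soon as $r\le\delta$. At that point $r\ge\delta/8$. So, with $T=\lceil CL\rceil$, every $Z_l$ with $l\ge T$ is covered by $16\delta^{-4/3}$ balls of radius $\delta$.

**Step 2: The image after $\mathcal O(1)$ layers.** For $0<\theta\le1$, the set $W_l\mathbb B$ lies within $\theta/2$ of the unit ball of a subspace of dimension at most $\lceil(2/\theta)^s\rceil$. One layer therefore maps a ball of radius $r$ into $\exp(C\theta^{-s-1})$ balls of radius $\theta r$.

Take $\theta=L^{-1/(2s+2)}$. Put $A=(4s+1+\nu)/\beta$, and fix an integer $l_0\ge(2s+2)(1+A/s)$ depending only on $s$. For every $l>l_0$, the set $Z_l$ is covered by $\exp(C\sqrt L)$ balls of radius
$$\tau=\theta^{l_0}\le L^{-1-A/s}.$$

**Step 3: Lowering the ranks.** Let $t=\min\{T,d-1\}$. We modify $W_l$ successively for $l=l_0+2,\dots,t+1$.

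Apply Step 2 to the set $Z_{l-1}$ of the current network. Let $Q$ be the orthogonal projection onto the span of the centers of this cover and the top $\lceil(\tau T/\delta)^s\rceil$ right singular vectors of $W_l$ (all of them, if there are fewer). Replace $W_l$ by $W_lQ$. This does not increase its Schatten norm.

For $z\in Z_{l-1}$, the vector $(I-Q)z$ has norm at most $\tau$ and is orthogonal to those singular vectors. Hence $|W_l(I-Q)z|\le\delta/T$. All the modifications together change $\Psi$ by at most $\delta$. Each modified matrix has rank at most
$$k=\lceil(\tau T/\delta)^s\rceil+\lceil\exp(C\sqrt L)\rceil\le C\delta^{-s}L^{-A}.$$
The last inequality uses $\delta^{-s}=e^{s(L-1)}$. It now suffices to cover the modified networks, which we factor again as in (1), keeping $U_1$.

**Step 4: Counting.** Cover the blocks $\Phi_l$ with $l\le\min\{t,l_0+1\}$ at radius $\delta$. Lemma 2 bounds the cost of each by $C\delta^{-2s}$. Alternatively,
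$$\Phi_l(Dw)=(V_{l+1}D)^\top\rho_l(U_lDw),\qquad w\in\mathbb B,$$
is 1-Lipschitz in each of the matrices $V_{l+1}D$ and $U_lD$. So (2) bounds the cost by $Ch^{2-1/s}/\delta$. These blocks cost $CG(\delta)$ in total.

The blocks with $l_0+2\le l\le t$ belong to $\mathcal B_k$. Cover each at radius $\delta/T$. By Lemma 2 and the choice of $A$, the total cost is at most
$$CTk^\beta(T/\delta)^\nu\le C\delta^{-2s}L^{-4s}.$$
Applying the volume bound to their matrices instead gives the total cost $Ch^2L^2$. The geometric mean of these two bounds, with weights $1/(2s)$ and $1-1/(2s)$, is at most $Ch^{2-1/s}/\delta$. So these blocks also cost $CG(\delta)$.

Blocks are 1-Lipschitz maps of $\mathcal E$ into itself, so their errors add under composition. The maps $\Xi=\Phi_t\circ\cdots\circ\Phi_1$ therefore fall into $\exp(CG(\delta))$ cells of diameter $C\delta$. If $t=d-1$, we are done.

Otherwise $t=T$ and $\Psi=\psi\circ\Xi$ for a 1-Lipschitz function $\psi:\mathcal E\to[-1,1]$. Choose a representative $\Xi_0$ in each cell. By Step 1, the set $\Xi_0(\mathcal E)=A_{T+1}Z_T$ contains a $2\delta$-net of at most $16\delta^{-4/3}$ points. Record the values of $\psi$ on this net to accuracy $\delta$. Together with the cell, these values determine $\Psi$ to accuracy $C\delta$. The extra cost is $C\delta^{-4/3}\log(3/\delta)\le C\delta^{-3/2}$. □

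### A.4 THE FIRST LAYER

Let $\mathcal A\subset\mathbb B$ be the normalized attack ball, centered at 0.

**Lemma 4.** *Let $p\ge2$. As $A_1=DV_1^\top$ varies, each of the following families has entropy at most $C\delta^{-2s}$:*

1. *the tuples $(A_1x_i)_{i\le m}$, in the norm $(\frac1m\sum_i|\cdot|^2)^{1/2}$;*
2. *the sets $A_1\mathcal A$, in the Hausdorff distance $d_H$.*

*Proof.* (1) Let $V$ consist of the columns of $V_1$ in $I_b$, and let $n=2^b$. Let $Q$ project onto the top $N=\lceil4n/\tau^2\rceil$ eigenvectors of $\frac1m\sum_ix_ix_i^\top$, with $Q=I$ if $N\ge q$. This matrix has trace at most 1, so its remaining eigenvalues are at most $1/N$. Therefore
$$\frac1m\sum_i|V^\top(I-Q)x_i|^2\le\|V\|_{S_2}^2/N\le\tau^2/4.$$
Covering $QV$ at spectral radius $\tau/2$ costs $nN\log(5/\tau)\le Cn^2\tau^{-\nu}$. Apply Lemma 1 with $\alpha=2$.

(2) The support function $g$ of $\mathcal A$ is a multiple of the $\ell_{p^*}$ norm, where $p^*\in[1,2]$ is conjugate to $p$. It satisfies $g(t)\le|t|$. We use two classical facts.

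- For $1\le p^*\le2$, the space $\ell_{p^*}^q$ embeds isometrically into $L_1$. Approximating by simple functions gives a finite matrix $Y$ with $(1-\delta)g(t)\le\|Yt\|_1\le g(t)$ for all $t$.
- Pietsch factorization (see Tropp (2009)): if $\|Yt\|_1\le|t|$ for all $t$, then $Y=\operatorname{diag}(a)Y'$ with $a\ge0$, $|a|=1$ and $\|Y'\|\le\sqrt{\pi/2}<2$.

The support function of $A_1\mathcal A$ at $w\in\mathbb B$ equals $g(V_1z)$, where $z=Dw\in\mathcal E$. It is within $\delta$ of
$$2\big\langle a,\ \operatorname{abs}(\tfrac12Y'V_1z)\big\rangle,$$
where $\operatorname{abs}$ is the element-wise absolute value. This is twice the first coordinate of the block with $U=Y'V_1/2$, $V=ae_1^\top$ and $\rho=\operatorname{abs}$.

The Hausdorff distance between compact convex sets equals the supremum distance between their support functions on $\mathbb B$. Lemma 2 completes the proof. □

### A.5 PROOFS OF THEOREMS 1, 2 AND 4

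**Proof of Theorem 2.** We have $\tilde f(x_i,y_i)=\inf_{v\in A_1\mathcal A}y_i\Psi(A_1x_i+v)$. All arguments of $\Psi$ here lie in $\mathcal E$, where $\Psi$ is 1-Lipschitz. For two networks $f$ and $f'$, it follows that
$$|\tilde f(x_i,y_i)-\tilde f'(x_i,y_i)|\le\sup_{\mathcal E}|\Psi-\Psi'|+|A_1x_i-A_1'x_i|+d_H(A_1\mathcal A,A_1'\mathcal A).\tag{7}$$
For arbitrary sets of perturbed inputs in $\mathbb B$, we also have
$$|\tilde f(x_i,y_i)-\tilde f'(x_i,y_i)|\le\sup_{\mathcal E}|\Psi-\Psi'|+\|A_1-A_1'\|.\tag{8}$$

Let $p\ge2$. By (7) and Lemma 4, the first layer costs at most $C\delta^{-2s}$. By (8) and (2), it also costs at most $Ch^{2-1/s}/\delta$. Together with Lemma 3, this gives
$$H(\tilde{\mathcal F}_s,\delta)\le CG(\delta)+C\delta^{-3/2}.$$
The last term contributes a constant to Dudley's integral. Splitting at $h^{-1/s}$ gives
$$\int_0^1\sqrt{G(\delta)}\,d\delta\le2h^{1-1/s}+\frac{h^{1-1/s}}{s-1}.$$
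So Proposition 1 with $\alpha=0$ yields $Ch^{1-1/s}/\sqrt m$.

We also have $\int_\alpha^1\sqrt G\le\alpha^{1-s}/(s-1)$. Proposition 1 with $\alpha=m^{-1/(2s)}$ then yields $Cm^{-1/(2s)}$. The smaller of these two bounds is the first claim.

The second claim follows from (8), Lemma 3, and (3) with $k=q$. □

**Proof of Theorem 1.** For $p\ge2$, this is Theorem 2 with $s=2$.

Let $p<2$ and $s=2$, and allow the constants to depend on $p$. All normalized perturbed inputs lie in the unit $\ell_p$ ball. So (8) holds with the $\ell_p\to\ell_2$ operator norm, which is at most the spectral norm. Put $\eta=1/p-1/2>0$.

Let $V$ consist of the columns of $V_1$ in $I_b$, and let $n=2^b$. Keep its $N=\min\{q,\lceil n(2/\tau)^{1/\eta}\rceil\}$ longest rows. If any rows remain, they have length at most $\sqrt{n/N}$ and form a contraction $V'$. For $|z|\le1$,
$$\|V'z\|_{p^*}\le|V'z|^{2/p^*}\,\|V'z\|_\infty^{1-2/p^*}\le(n/N)^\eta\le\tau/2.$$
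By duality, deleting these rows changes $V^\top$ by at most $\tau/2$ in the $\ell_p\to\ell_2$ norm. Choosing the retained rows and covering them at spectral radius $\tau/2$ costs
$$N\log\frac{eq}N+Nn\log\frac5\tau\le\frac{Cnq}{\tau}\Big(\frac Nq\Big)^{\eta/2}\le Cq^{1-\eta/2}n^{1+\eta/2}\tau^{-3/2}.$$
By Lemma 1, the entropy of $\{A_1\}$ is at most $Cq^{1-\eta/2}\delta^{-2-\eta}$.

Use this bound for $\delta\ge q^{-1/2}$, and use (2) for smaller $\delta$. Each range contributes $C\sqrt q$ to Dudley's integral. Lemma 3 contributes $C\sqrt h$, and $q\le h$. □

**Proof of Theorem 4.** The function $\phi_\gamma$ is non-increasing and $1/\gamma$-Lipschitz. By the contraction inequality, it suffices to bound the complexity of the functions $\inf_{x'}\frac12\operatorname{mar}(f(x'),y)$.

Each function $\frac12\operatorname{mar}(\Psi(\cdot),y)$ is 1-Lipschitz and bounded by 1. The proof of Lemma 3 covers these functions uniformly in $y$, with two changes at its end.

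- If $t=d-1$, we also cover $U_dD$, using (2) with $n=k=K$.
- Otherwise we record $K$ functions on the net, at cost $CK\delta^{-3/2}$.

By (3), the entropy integral grows by at most $C(K^{1-1/s}+\sqrt K\log(2K))$, and $K\le h$. The first layer is treated as in Theorem 2. □

### A.6 PROOF OF THEOREM 3

In this section, $C$ is an absolute constant and $C_s$ depends only on $s$. We first record a standard expander code with the parameters we need.

**Lemma 5.** *For all integers $n,t\ge1$, there is a $0/1$ matrix $P$ with $n$ columns and at most $10n/t$ rows such that:*

- *each column has at most 5 ones, and each row has at most $t$ ones;*
- *if $e\in\{0,1\}^n$ has weight $a\le n/(1400t^2)$, then $Pe$ has at least $a$ odd entries.*

*Proof.* If $n<t$, take no rows. Otherwise take five independent random orderings of the $n$ coordinates. Cut each into consecutive groups of size $t$, the last possibly shorter. The rows of $P$ are the indicators of these $5\lceil n/t\rceil\le10n/t$ groups.

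Fix a support of size $a$ with $1\le a\le n/(1400t^2)$, and reveal its $5a$ positions one at a time. Each position falls in an already occupied group with conditional probability at most $2at/n$. If there are at most $2a$ such collisions, then at least $a$ groups are hit exactly once. The probability that some support fails is therefore at most
$$\sum_a\binom na2^{5a}\Big(\frac{2at}n\Big)^{2a}\le\sum_a\Big(\frac{128\,\mathrm e\,t^2a}n\Big)^a\le\sum_{a\ge1}4^{-a}<1.\qquad\square$$

Call $w\in\{0,1\}^n$ a *codeword* if all entries of $Pw$ are even. For $u\in\mathbb R^n$, define the test
$$\chi(u)=\sum_i\operatorname{dist}\big((Pu)_i,\ 2\mathbb Z\cap[0,t]\big)+6\sum_i\operatorname{dist}(u_i,\{0,1\}).$$
It vanishes on codewords. For every codeword $w$,
$$\|u-w\|_1\le\frac n{2800t^2}\quad\Longrightarrow\quad\|u-w\|_1\le\chi(u).\tag{9}$$
Indeed, let $\bar u$ be a nearest Boolean vector to $u$. Then $\|\bar u-w\|_1\le2\|u-w\|_1$. By Lemma 5, $\|\bar u-w\|_1$ is at most the number of odd entries of $P\bar u$. That number is at most the first sum in $\chi(u)$ plus $5\|u-\bar u\|_1$. Adding $\|u-\bar u\|_1$ gives (9).

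**Lemma 6** (Storing $k^2$ bits). *There is an absolute constant $c_1>0$ with the following property. Let $k=2^J\ge2$ and $0<\eta\le1$. There are $k^2$ points $z_{ab}\in\mathbb R^{q'}$, indexed by $a\in\{1,\dots,k\}$ and $b\in\{0,1\}^J$, with $q'\le Ck$ and $|z_{ab}|\le2$. For every table of bits $(\theta_{ab})$, there is a network $f(x)=W_2(W_1x)_+$ with at most $Ck$ hidden units such that:*

1. *$|W_2|\le1$ and $\|W_1\|_{S_s}\le C_sk^{1/s}/\eta$;*
2. *$f\ge c_1\theta_{ab}$ on $z_{ab}+c_1\mathbb B$;*
3. *if $\theta_{ab}=0$, then $f$ has a zero in $z_{ab}+\eta\mathbb B$.*

*Proof.* **Step 1: Nested codes.** Put $n_J=1$ and
$$n_j=\Big\lfloor\frac{2n_{j+1}}{1-(j+2)^{-2}}\Big\rfloor,\qquad0\le j<J.$$
Since $\prod_{i\ge2}(1-i^{-2})=1/2$, we have $k2^{-j}\le n_j\le2k2^{-j}$.

The code of level $j$ is given by Lemma 5 with $n=n_j$ and $t=10(j+2)^2$. Let $\chi_j$ be its test, and put $N_j=n_j/(j+2)^4$. The threshold in (9) is then $N_j/280000$, and $N_j\le CN_{j+1}$.

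For $j<J$, this binary linear code has dimension at least $n_j(1-(j+2)^{-2})>2n_{j+1}-1$, hence at least $2n_{j+1}$. So there are two disjoint ordered sets $I_j^0,I_j^1$, each of $n_{j+1}$ coordinates, on whose union codewords take arbitrary values.

We encode $2^{J-j}$ bits at level $j$ recursively. At level $J$, a bit encodes itself. At level $j<J$, encode the two halves of the message at level $j+1$, place them on $I_j^0$ and $I_j^1$, and extend to a codeword.

Let $w^a$ be the level-0 encoding of row $a$ of the table. An address $b=(b_0,\dots,b_{J-1})$ selects a chain of codewords
$$w_0=w^a,\qquad w_{j+1}=w_j|_{I_j^{b_j}},\qquad w_J=\theta_{ab}.\tag{10}$$

We also encode the address. Lemma 5 with $n=2J$ and $t=20$ gives a code of dimension at least $J$, with test $\chi_*$. After reordering the coordinates, we can fix for each $b$ a codeword $w_*^b$ whose coordinates $0,\dots,J-1$ equal $b$.

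**Step 2: Masking.** Let $\Theta$ be a uniformly random $n_0\times k$ sign matrix. Obtain $\Theta'$ by flipping entry $(i,a)$ whenever $w^a_i=1$. Each of $\Theta,\Theta'$ is uniformly distributed, and such a matrix has expected spectral norm at most $C(\sqrt{n_0}+\sqrt k)$. We can therefore fix an outcome with $\|\Theta\|+\|\Theta'\|\le C\sqrt{n_0}$.

**Step 3: The network.** The input has parts
$$x=(x_0,\ x_{\rm row},\ x_{\rm adr},\ \hat u_0,\dots,\hat u_J,\ \hat u_*),$$
of dimensions $1,k,2J,n_0,\dots,n_J,2J$. Define
$$z_{ab}=\big(1,\ e_a,\ w_*^b/\sqrt{2J},\ 0,\dots,0\big).$$
These points do not depend on the table. We use the rescaled variables
$$u_j=\frac{(j+2)\sqrt{n_j}}\eta\,\hat u_j,\qquad u_*=\frac{2\sqrt{2J}}\eta\,\hat u_*.$$

First work on the hyperplane $x_0=1$. Let $v=(\mathbf 1+\Theta x_{\rm row})/2$ and $v'=(\mathbf 1+\Theta'x_{\rm row})/2$. At $x_{\rm row}=e_a$, these are Boolean vectors $v^a,v'^a$ whose sum modulo 2 is $w^a$. Put
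$$Q=\sum_i\operatorname{dist}(u_{0,i}+v_i+v_i',\ \{0,2\}).$$
Let $\ell_0(t)=t$ and $\ell_1(t)=1-t$. Put $\Delta_J=0$, and for $j<J$ put
$$\Delta_j=\sum_{c\in\{0,1\}}\sum_{i=1}^{n_{j+1}}\sum_\pm\Big(\pm\big(u_{j+1,i}-u_{j,I_j^c(i)}\big)-\ell_c(u_{*,j})\Big)_+ .$$
The term $Q$ compares $u_0$ with the stored row. The term $\Delta_j$ compares $u_{j+1}$ with the selected part of $u_j$. Define
$$g=\frac Q{n_0}+\sum_{j=0}^J\frac{\chi_j(u_j)+\Delta_j}{N_j}+(J+2)^4\Big(\chi_*(u_*)+\|u_*-\sqrt{2J}\,x_{\rm adr}\|_1\Big)+|u_J|.$$
Every term is nonnegative.

The distance to $2\mathbb Z\cap[0,t]$ is a combination of at most $t+2$ ReLUs, with coefficients at most 2 in absolute value and thresholds in $[0,t]$. The distance to $\{0,1\}$ needs four ReLUs. By the bound on the number of rows in Lemma 5, level $j$ uses at most $Cn_j$ units. So $g$ uses at most $Ck$ units in total.

Multiply every bias by $x_0$. This gives a network $f$ without biases that satisfies $f(x)=x_0\,g(x/x_0)$ for $x_0>0$.

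**Step 4: Bit 0 has a valid proof.** Suppose $\theta_{ab}=0$. Starting from $z_{ab}$, set $u_j=w_j$ as in (10), and set $u_*=w_*^b$. Every term of $g$ vanishes. In $\Delta_j$, the selected part has differences 0 and $\ell_c=0$, while the other part has differences at most 1 and $\ell_c=1$.

The squared length of this perturbation is at most $\eta^2(\frac14+\sum_{j\ge0}(j+2)^{-2})\le\eta^2$. This proves property 3.

**Step 5: Bit 1 has no approximate proof.** Let $\zeta>0$ be a sufficiently small absolute constant. Suppose $x_0=1$, the parts $x_{\rm row}$ and $x_{\rm adr}$ are each within $\zeta$ of their values at $z_{ab}$, and $g\le\zeta$. We show that $\theta_{ab}=0$.

First, $\|u_*-w_*^b\|_1\le\zeta+2J\zeta$. This is below the threshold in (9), so
$$\|u_*-w_*^b\|_1\le\chi_*(u_*)\le\zeta/(J+2)^4.\tag{11}$$

Next put $E_j=\|u_j-w_j\|_1$. By Step 2, $\|v-v^a\|_1+\|v'-v'^a\|_1\le Cn_0\zeta$. Let $\bar u_0$ be a nearest Boolean vector to $u_0$. Wherever $\bar u_{0,i}\ne w_{0,i}$, the integer $\bar u_{0,i}+v^a_i+v'^a_i$ is odd, and so is at distance 1 from $\{0,2\}$. Hence
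$$E_0\le Q+2\|u_0-\bar u_0\|_1+Cn_0\zeta\le Q+\chi_0(u_0)+Cn_0\zeta\le C\zeta N_0.$$
Now (9) improves this to $E_0\le\chi_0(u_0)\le\zeta N_0$.

Suppose $E_j\le\zeta N_j$ for some $j<J$. The terms of $\Delta_j$ with $c=b_j$, together with (11), give
$$E_{j+1}\le E_j+\Delta_j+n_{j+1}|u_{*,j}-b_j|\le3\zeta N_j\le C\zeta N_{j+1}.$$
Again (9) improves this to $E_{j+1}\le\chi_{j+1}(u_{j+1})\le\zeta N_{j+1}$. The required smallness of $\zeta$ does not depend on $j$ or $J$.

By induction, $|u_J-\theta_{ab}|\le\zeta$. Since also $|u_J|\le\zeta$, we conclude that $\theta_{ab}=0$.

Finally, suppose $|x-z_{ab}|\le\zeta/4$. Then $x_0\ge1/2$, and the row and address parts of $x/x_0$ are within $\zeta$ of those of $z_{ab}$. Thus $f(x)\ge0$, and $f(x)\ge\zeta/2$ if $\theta_{ab}=1$. This proves property 2 with $c_1=\zeta/4$.

**Step 6: The norms.** Let group $j$ consist of the units of $(\chi_j+\Delta_j)/N_j$. Add the units of $Q/n_0$ to group 0, and those of $|u_J|$ to group $J$. Group $j$ has at most $Cn_j$ units, with output weights at most $C/N_j$. Its output vector therefore has norm at most $(j+2)^C/\sqrt{n_j}$.

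Its incoming weights consist of the following parts.

- The matrix acting on $(u_j,u_{j+1})$ has absolute row and column sums at most $(j+2)^C$. Its spectral norm obeys the same bound.
- The columns acting on $x_0$ and on $u_{*,j}$ have norm at most $(j+2)^C\sqrt{n_j}$.
- In group 0, the matrix acting on $x_{\rm row}$ has spectral norm at most $C\sqrt{n_0}$, by Step 2.

In the original input coordinates, the incoming matrix is thus a sum of two matrices. The first has rank at most $Cn_j$ and spectral norm at most $(j+2)^C\sqrt{n_j}/\eta$. The second has one nonzero column, of norm at most $(j+2)^C\sqrt{n_jJ}/\eta$.

The remaining units test the address. There are at most $CJ$ of them, with output weights at most $(J+2)^C$ and incoming weights at most $(J+2)^C/\eta$.

Using the homogeneity of the ReLU, rescale group $j$ so that its output vector has norm $1/(j+2)$. Rescale the address units so that their output vector has norm $1/2$. Then $|W_2|\le1$, and the triangle inequality gives
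$$\|W_1\|_{S_s}\le\frac1\eta\Big((J+2)^C+\sum_{j=0}^J(j+2)^C\big(n_j^{1/s}+\sqrt J\big)\Big)\le\frac{C_sk^{1/s}}\eta.$$
The last step uses $n_j\le2k2^{-j}$ and $J=\log_2k$. This proves property 1. □

**Proof of Theorem 3.** We use Kashin's theorem (Kashin (1977)) in its dual form. There is an absolute constant $C_0\ge1$ such that, whenever $q\ge2q'$, some contraction $\Pi:\mathbb R^q\to\mathbb R^{q'}$ gives every $z$ a preimage $x$ with $\|x\|_\infty\le C_0|z|/\sqrt q$.

Let $n=\min\{q,h_1,\sqrt m\}$, and first suppose that $n$ exceeds a suitable absolute constant. Choose a power of two $k\ge2$, within an absolute constant factor of $n$, such that $k^2\le m$ and the network of Lemma 6 has $2q'\le q$ and at most $h_1$ hidden units.

Put $\Pi'=\frac{2C_0}{\kappa B}\Pi$ and $\eta=2\epsilon/B$. Every $z$ has a preimage under $\Pi'$ with $\|x\|_p\le B|z|/2$. In particular, $z_{ab}=\Pi'x_{ab}$ for some $x_{ab}$ with $\|x_{ab}\|_p\le B$. Since $|x|\le\kappa\|x\|_p$, we also have
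$$\eta\mathbb B\ \subset\ \Pi'\{x:\|x\|_p\le\epsilon\}\ \subset\ C_0\eta\mathbb B.$$
Take $c_0=c_1/(2C_0)$, so that $C_0\eta\le c_1$.

Given a table, compose the network of Lemma 6 with $\Pi'$. The new first matrix has Schatten norm at most $C_sk^{1/s}/(\kappa\epsilon)$. The output is nonnegative on every attack ball, so additional rank-one ReLU layers can pass it on unchanged.

Rescale the layers to the norm bounds $M_l$. We obtain $f\in\mathcal F_s$ with
$$\tilde f(x_{ab},1)=0\ \text{ if }\theta_{ab}=0,\qquad\tilde f(x_{ab},1)\ge\Gamma:=c_s\,\kappa\,\epsilon\,k^{-1/s}\prod_lM_l\ \text{ if }\theta_{ab}=1.$$

Form a sample of size $m$ from the points $(x_{ab},1)$, using each at least $m/(2k^2)$ times. Let $\Sigma_{ab}$ be the sum of the Rademacher signs attached to the copies of $x_{ab}$. Choose $\theta_{ab}=1$ exactly when $\Sigma_{ab}>0$. Khintchine's inequality gives
$$\mathcal R_S(\tilde{\mathcal F}_s)\ge\frac\Gamma m\sum_{a,b}\mathbb E(\Sigma_{ab})_+\ge\frac{\Gamma k}{4\sqrt m},$$
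which is the claimed bound.

If $n$ is bounded by an absolute constant, use $m$ copies of $(Bq^{-1/p}\mathbf 1,1)$. The class contains the zero function and the function $\prod_lM_l\cdot(\langle\mathbf 1,x\rangle/\sqrt q)_+$. Their adversarial values are $0$ and $\kappa(B-\epsilon)\prod_lM_l$. The same argument gives $\mathcal R_S(\tilde{\mathcal F}_s)\ge\kappa\epsilon\prod_lM_l/(4\sqrt m)$, which suffices. □

## B OPEN PROBLEMS

**What happens for very small or very large attacks?** Our bounds match for every fixed ratio $\epsilon/B\le c_0$. They do not determine the dependence on this ratio as it tends to zero, and Theorem 3 does not cover larger ratios. We have not optimized the constants.

**Is the bound sharp in other settings?** The upper bounds hold for all Lipschitz activations and include $p<2$. Our matching lower bound is proved only for the ReLU and $p\ge2$.

**Does the nuclear norm remove the width?** Since $\mathcal F_1\subset\mathcal F_s$, Theorem 2 gives $C_\eta\Lambda h^\eta/\sqrt m$ for nuclear-norm constraints, for every $\eta>0$ and $p\ge2$. We do not know whether $\eta=0$ is possible.
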